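\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\vspace{2mm}\noindent\textbf{Proof of #1}\\}

\begin{document}
\title{Sharp RIC Bounds via $\ell_q$-minimization with $0<q\le1$\\
for Matrices with Controlled Column Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditions on the restricted isometry constant (RIC) $\delta_{tk}$ for exact recovery of $k$-sparse signals via $\ell_q$ minimization are limited by a known family of counterexamples. For $q=\frac12$ the barrier is $\frac13$ at order $k$ and $0.857\ldots$ at order $2k$. We show that, for every $q<1$ and every $t>0$, the barrier can be passed as soon as $\delta_1$, which is read off from the column norms, lies below it. For all $t>0$ and $0<q\le1$ we determine the threshold $\Delta(t,q,\eps)$ such that (i) $\delta_1\le\eps$ and $\delta_{tk+1}<\Delta(t,q,\eps)$ guarantee recovery for every $k$, and (ii) any larger bound fails for all large $k$. For unit-norm columns and $q=\frac12$, the two barriers above are replaced by the sharp values $0.483\ldots$ and $0.911\ldots$.
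\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing \cite{CT,Don} asks for the reconstruction of a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from fewer than $n$ linear measurements $y=\Phi x$. A standard substitute for the search for the sparsest solution is the \emph{$\ell_q$ minimization}
\begin{equation}\label{lq}
\min\ \|z\|_q^q\quad\text{s.t.}\quad \Phi z=y,\qquad 0<q\le1 .
\end{equation}
We say that \emph{exact recovery holds} if every $k$-sparse $x$ is the unique solution of (\ref{lq}) with $y=\Phi x$. By the null space property (see \cite[Ch.~4]{FR}), this happens if and only if
\begin{equation}\label{nsp}
\sum_{i\in K}|h_i|^q<\sum_{i\notin K}|h_i|^q
\quad\text{whenever }\Phi h=0,\ h\ne0,\ |K|\le k .
\end{equation}
Sufficient conditions are usually phrased through the following constants of Cand\`es and Tao \cite{CT}.

\begin{Definition}
For an integer $r\ge1$, $\delta_r$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all $r$-sparse $x$. For real $r>0$ we put $\delta_r=\delta_{\lceil r\rceil}$.
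\end{Definition}

For $q=1$, Cai and Zhang proved the sharp bounds $\delta_k<\frac13$ \cite{CZ1} and $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge\frac43$ \cite{CZ2}. Zhang and Li \cite{ZL1} proved $\delta_{tk}<t/(4-t)$ for $t<\frac43$. Zhou, Kong, Luo and Xiu \cite{ZKLX}, whose results are our starting point, obtained $\delta_{tk}<\sqrt{(t-1)/t}$ $(t>1)$ and, for even $k$, $\delta_k<\frac13$ when $q=\frac12$, with bounds no larger for the other $q$. Song and Xia \cite{SX} improved the bounds at orders above $2k$. Zhang and Li \cite{ZL2} found the optimal bound on $\delta_{2k}$ for each $q$, and it was extended to $1<t\le2$ in \cite{CW,GCN}.

All bounds on $\delta_{tk}$ that are independent of $k$ face the barrier
\begin{equation}\label{beta}
\beta(t,q):=\frac t{4-t}\quad\Big(t\le\frac43\Big),\qquad
\beta(t,q):=\min_{\ell\ge\max\{1,t-1\}}\frac{\ell^{2/q}+t-1}{\ell^{2/q}+2\ell-t+1}\quad\Big(t>\frac43\Big).
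\end{equation}
It comes from the construction of Davies and Gribonval \cite{DG}, also used in \cite{CZ2}. Let $\ell$ be the minimizer in (\ref{beta}), or $\ell=1$ if $t\le\frac43$, and let $h$ consist of $k$ ones and $\lfloor\ell k\rfloor$ entries $\ell^{-1/q}$. Then $\Phi=\sqrt{1+\beta}\,(I-hh^T/\|h\|_2^2)$ violates (\ref{nsp}), and its $\delta_{tk}$ tends to $\beta$ as $k\to\infty$. The bound of \cite{ZL2} equals $\beta(2,q)$.

The columns of these matrices are as long as the RIC allows, since $\delta_1$ also tends to $\beta$. Measurement matrices in use usually have columns of norm exactly or nearly one, and $\delta_1$ is trivial to compute. We therefore ask for the best bound on $\delta_{tk}$ when $\delta_1$ is given. Our contributions are the following.

(i) For every $t>0$, $q\in(0,1]$ and $\eps<\beta(t,q)$, we find the sharp threshold $\Delta(t,q,\eps)$ for matrices with $\delta_1\le\eps$.

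(ii) We prove that $\Delta(t,q,\eps)>\beta(t,q)$ for all such parameters with $q<1$. For instance, with unit-norm columns $\ell_{1/2}$ minimization succeeds if $\delta_{2k+1}<0.91$, or if $\delta_{2k}<0.9$ and $k\ge25$. The bounds on $\delta_{2k}$ in \cite{ZKLX} and \cite{ZL2} are $0.707\ldots$ and $0.857\ldots$.

(iii) For unit-norm columns we compute the sharp constant at order $k$. It increases strictly as $q$ decreases, whereas without normalization it is $\frac13$ for every $q$.

Section II contains the key lemmas. Sections III and IV present the results on $\delta_{tk}$ and on $\delta_k$. Concluding remarks are in Section V, and the proofs are collected in Section VI.

\section{Key Lemmas}

The first lemma turns positivity on sparse vectors into positivity on all vectors, at a cost that involves only the diagonal.

\begin{Lemma}\label{L1}
Let $s\ge1$ be an integer, and let $P$ be a real symmetric matrix whose principal submatrices of order at most $s+1$ are positive definite. If $0<\pi_i\le1$ and $\sum_i\pi_i\le s$, then $P+\diag\big(P_{ii}(1/\pi_i-1)\big)$ is positive definite.
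\end{Lemma}

This refines the transfer principles of Oliveira \cite{Ol} and of Lecu\'e and Mendelson \cite{LM}, which rest on Maurey's sampling argument and already combine sparse eigenvalues with column norms. The case of equal $\pi_i$ follows by averaging principal submatrices, as in \cite{BDMS}.

Next fix $\delta\in(0,1)$. A \emph{configuration} is a finite list of real triples $(c_i,d_i,h_i)$ with $c_i>0$ and $|d_i-1|<\delta$, together with a \emph{budget} $s>0$. Here $h_i$ stands for an entry of a null vector, $d_i$ for a squared column norm, and $c_i$ for a multiplicity. Put
\[
A_i=d_i-1+\delta,\qquad B_i=1+\delta-d_i,\qquad D=\diag(d_i),\qquad
\mathcal P=\Big\{\pi:\ 0\le\pi_i\le c_i,\ \sum_i\pi_i\le s\Big\}.
\]
For $w\ge0$, linear programming duality gives
\begin{equation}\label{Sig}
S(w):=\max_{\pi\in\mathcal P}\langle\pi,w\rangle
=\min_{\alpha\ge0}\Big\{s\alpha+\sum_ic_i(w_i-\alpha)_+\Big\}.
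\end{equation}
The \emph{value} of the configuration is
\begin{equation}\label{E}
E:=\sup_{\pi,\sigma\in\mathcal P,\ \pi,\sigma>0}\ \sum_i h_i^2\,
\frac{(\pi_id_i-c_iA_i)(\sigma_id_i+c_iB_i)}{\pi_iB_i+\sigma_iA_i}.
\end{equation}
Squares and quotients of vectors are taken entrywise. The next identity is a weighted form of the duality between the $k$-support norm and the norm of the $k$ largest entries \cite{AFS}.

\begin{Lemma}\label{L2}
For every configuration,
\begin{equation}\label{dual}
E=\min_{u-v=Dh}\Big\{S(u^2/A)+S(v^2/B)-\sum_ic_ih_i(u_i+v_i)\Big\}.
\end{equation}
\end{Lemma}

The last two lemmas relate the sign of $E$ to null vectors of restricted isometries, in both directions.

\begin{Lemma}\label{L3}
Let $s\ge1$ be an integer. Suppose that $\Phi$ has squared column norms $d_i$, that $\delta_{s+1}<\delta$, and that $\Phi h=0$. Then the configuration $(1,d_i,h_i)_{i\le n}$ with budget $s$ has value $E\le0$.
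\end{Lemma}

\begin{Lemma}\label{L4}
Let $h\ne0$, $|d_i-1|<\delta$ and $u-v=Dh$. Let $p,p'>0$ be upper bounds for the sums of the $r$ largest entries of $u^2/A$ and of $v^2/B$, respectively, and suppose that $p+p'\le\langle u+v,h\rangle$. Then there is a matrix $G\succeq0$ with $Gh=0$ such that
\[
(1-\delta)\|x\|_2^2\le x^TGx\le(1+\delta)\|x\|_2^2\quad\text{for all $r$-sparse }x,
\]
and all entries of $G-D$ are at most $2\|u\|_\infty^2/p+\|v\|_\infty^2/p'$ in absolute value.
\end{Lemma}

\section{Main Results on $\delta_{tk}$}

Throughout this section $t>0$, $0<q\le1$ and $0\le\eps<\beta(t,q)$. Let $\Gamma(\delta,\ell,d_1,d_2)$ be the value (\ref{E}) of the two-term configuration
\[
(c_1,d_1,h_1)=(1,d_1,1),\qquad(c_2,d_2,h_2)=(\ell,d_2,\ell^{-1/q}),\qquad\text{with budget }t .
\]
Call $\delta\in(\eps,1)$ \emph{critical} if $\Gamma(\delta,\ell,d_1,d_2)\le0$ for some $\ell\ge1$ and some $d_1,d_2\in[1-\eps,1+\eps]$, and define
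\begin{equation}\label{Delta}
\Delta(t,q,\eps):=\inf\{\delta:\ \delta\text{ is critical}\}.
\end{equation}
This quantity involves neither $k$ nor $n$. Taking $\ell>\max\{1,t\}$, $d_1=d_2=1$ and $v=0$ in (\ref{dual}) shows that every $\delta$ close to $1$ is critical, so $\Delta<1$.

\begin{Theorem}\label{T1}
(i) For every $k\ge1$, exact recovery via (\ref{lq}) holds if
\[
\delta_1\le\eps\quad\text{and}\quad\delta_{tk+1}<\Delta(t,q,\eps).
\]
(ii) Let $\delta>\Delta(t,q,\eps)$. For every sufficiently large $k$ there are a matrix $\Phi$ with $\delta_1\le\eps$ and $\delta_{tk+1}<\delta$, and a $k$-sparse $x$ that does not solve (\ref{lq}) with $y=\Phi x$. Moreover, distinct columns of $\Phi$ have inner products $O(1/k)$.
\end{Theorem}

By the last assertion, the matrices in (ii) satisfy $\delta_r\le\eps+O(r/k)$ for all $r$. The next theorem gives simple lower bounds for $\Delta$ and compares it with the barrier.

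\begin{Theorem}\label{T2}
If $t\le\frac43$, then
\begin{equation}\label{low}
\Delta(t,q,\eps)\ge\frac{3t-(4-3t)\eps}8 .
\end{equation}
If $t>1$ and $m=t-1$, then
\begin{equation}\label{high}
\Delta(t,q,\eps)^2\ge\inf_{\ell\ge\max\{1,m\}}R_\ell(\eps),\qquad
R_\ell(\eps):=\frac{m+\ell^{-2/q}\big(m-\eps(\ell-m)\big)_+^2}{m+\ell^{2-2/q}} .
\end{equation}
In all cases $\Delta(t,q,\eps)\ge\beta(t,q)$, and the inequality is strict if $q<1$ or $t\le\frac43$.
\end{Theorem}

\begin{Remark}
For $q=\frac12$ and $\eps=0$ we have $R_\ell=(m+m^2y^2)/(m+y)$ with $y=\ell^{-2}$. Minimizing over $y>0$ gives
\[
\Delta(t,\tfrac12,0)^2\ge2w\big(\sqrt{w^2+1}-w\big),\qquad w=(t-1)^{3/2},
\]
and the right side increases with $t$. With $t=2$ we get the condition $\delta_{2k+1}<(2\sqrt2-2)^{1/2}=0.9101\ldots$ for all $k$. With $t=2-1/k$ we get $\delta_{2k}<0.868$ for $k\ge6$ and $\delta_{2k}<0.9$ for $k\ge25$.
\end{Remark}

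For unit-norm columns the sharp threshold itself takes a simpler form.

\begin{Corollary}\label{C1}
For $t\ge2$, $\Delta(t,q,0)$ is the infimum of those $\delta\in[\frac12,1)$ for which some $\ell\ge t-1$ satisfies
\[
\frac{(1-\delta)(j+\delta)}{1+j}\le\ell^{-2/q}\,\frac{(\delta\ell-t+1)(\delta\ell+t-j)}{2t-1-j}
\qquad\text{for all }j\in[(t-\ell)_+,1].
\]
\end{Corollary}

Tab.~1 lists truncated numerical evaluations of (\ref{beta}), of Corollary \ref{C1} and of Theorem \ref{T3} below.

\begin{center}
\begin{tabular}{c|cc|cc|cc}
 &\multicolumn{2}{c|}{$t=1$}&\multicolumn{2}{c|}{$t=2$}&\multicolumn{2}{c}{$t=3$}\\
$q$&$\beta$&$\Delta$&$\beta$&$\Delta$&$\beta$&$\Delta$\\\hline
$3/4$&0.333&0.459&0.783&0.843&0.909&0.937\\
$1/2$&0.333&0.483&0.857&0.911&0.975&0.985\\
$1/4$&0.333&0.496&0.929&0.961&0.9992&0.9995
\end{tabular}

\smallskip
{\footnotesize Tab.~1: The barrier $\beta(t,q)$ and the sharp threshold $\Delta(t,q,0)$ for unit-norm columns.}
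\end{center}

\section{Main Results on $\delta_k$}

At low orders the threshold for unit-norm columns is linear in $t$. Put
\[
C_q:=\min_{0<a\le1}\frac{1+a^2}{2(a+a^{1-q})}.
\]

\begin{Theorem}\label{T3}
For $0<t\le1$ and $0<q\le1$ we have $\Delta(t,q,0)=C_q\,t$. The constant $C_q$ is strictly decreasing in $q$, with $C_1=\sqrt2-1$ and $C_q\to\frac12$ as $q\to0^+$.
\end{Theorem}

Applying Theorem \ref{T1}(i) with $t=1-1/k$ and Theorem \ref{T1}(ii) with $t=1$ gives the following.

\begin{Corollary}
If $\Phi$ has unit-norm columns, $k\ge2$ and $\delta_k<C_q(1-1/k)$, then exact recovery via (\ref{lq}) holds. No larger constant can replace $C_q$.
\end{Corollary}

\begin{Remark}\label{unit}
The order $tk+1$ in Theorem \ref{T1}(i) cannot in general be lowered to $tk$. Let the columns of $\Phi$ be $2k$ unit vectors forming a centered regular simplex, with $k\ge2$. They sum to zero, so (\ref{nsp}) fails for every $q$. Yet $\delta_k=(k-1)/(2k-1)$, which is less than $\Delta(1,q,0)=C_q$ when $q$ is small.
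\end{Remark}

\section{Concluding Remarks}

We have determined, up to its boundary, the region of pairs $(\delta_1,\delta_{tk+1})$ that guarantee exact recovery via $\ell_q$ minimization for all $k$. The sufficient conditions also hold for complex matrices. Given a null vector, multiply the columns by phases to make it real, and stack the real and imaginary parts of $\Phi$; this keeps the column norms and does not increase any RIC.

As in \cite{CZ2,ZL2}, sharpness refers to large $k$. Our conditions use one extra unit of order, so for small $k$ they need not contain the earlier ones. We have not determined the threshold at fixed $k$ for a given $\delta_1$, nor whether the extra unit of Remark \ref{unit} can be dropped when $t\ge2$.

\section{Proofs}

\pf{Lemma \ref{L1}}
We use induction on $s$. The statement is invariant under diagonal congruence, so assume $P=I-M$, where $M$ has zero diagonal. With $\Pi=\diag(\pi_i)$, the claim is that $\Pi^{-1}-M\succ0$. Let $\lambda$ be the maximum of $\lambda_{\max}(\Pi^{1/2}M\Pi^{1/2})$ over all $\pi$ with $0\le\pi_i\le1$ and $\sum\pi_i\le s$. We must show that $\lambda<1$.

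Suppose that $\lambda\ge1$. Replacing $M$ by $M/\lambda$ preserves the hypothesis, so assume $\lambda=1$. Take a maximizer $\pi$ and an eigenvector $w$ for the eigenvalue $1$, and put $x=\Pi^{1/2}w$. Then $x\ne0$ and $\Pi Mx=x$. Delete all indices with $x_i=0$. On the remaining indices $\pi_i>0$ and
\begin{equation}\label{sing}
(\Pi^{-1}-M)x=0 .
\end{equation}
Thus $x^TMx=\sum x_i^2/\pi_i$. On the other hand, $\lambda=1$ gives $x^TMx\le\sum x_i^2/\pi_i'$ for every admissible $\pi'>0$. Hence $\pi$ minimizes $\sum x_i^2/\pi_i$ among admissible vectors.

Let $\pi_1$ be the largest entry of $\pi$, and put $b_j=M_{1j}$ for $j\ge2$. The Schur complement $P'=(P_{ij}-b_ib_j)_{i,j\ge2}$ has diagonal entries $1-b_j^2$, and its principal submatrices of order at most $s$ are positive definite.

\emph{Case $\pi_1=1$.} The Schur complement of the first diagonal entry of $\Pi^{-1}-M$ is $P'+\diag(1/\pi_j-1)$. It is empty if $s=1$. Otherwise it is positive definite by induction, because $\sum_{j\ge2}\pi_j\le s-1$ and $P'_{jj}\le1$. This contradicts (\ref{sing}).

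\emph{Case $\pi_1<1$.} The minimality of $\pi$ forces $\sum\pi_i=s$ and $\pi_i$ proportional to $|x_i|$. After changing signs of coordinates and scaling $x$, we have $x=\pi$. Then (\ref{sing}) says that $(M\pi)_i=1$ for all $i$, and so
\begin{equation}\label{two}
\sum_{j\ge2}b_j\pi_j=1,\qquad\sum_{i,j\ge2}M_{ij}\pi_i\pi_j=s-2\pi_1 .
\end{equation}
If $s=1$, the first equation is impossible because $|b_j|<1$. If $s\ge2$, put $\kappa=(s-\pi_1)/(s-1)>1$. The numbers $\pi_j/\kappa$, $j\ge2$, sum to $s-1$. Apply the induction hypothesis to $P'$ with these numbers, and evaluate the quadratic form at $(\pi_j)_{j\ge2}$. By (\ref{two}),
\begin{align*}
0&<\sum_{j\ge2}\pi_j^2-(s-2\pi_1)-1+\sum_{j\ge2}(1-b_j^2)\pi_j(\kappa-\pi_j)\\
&=\frac{(1-\pi_1)^2}{s-1}-\sum_{j\ge2}b_j^2\pi_j(\kappa-\pi_j).
\end{align*}
Now $\kappa-\pi_j\ge\kappa-\pi_1=s(1-\pi_1)/(s-1)$. Also $\sum b_j^2\pi_j\ge1/s$, by (\ref{two}) and the Cauchy--Schwarz inequality. The last sum is therefore at least $(1-\pi_1)/(s-1)$, a contradiction. \qed

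\pf{Lemma \ref{L2}}
For $\pi,\sigma\in\mathcal P$ and $u=v+Dh$, let
\[
J(v;\pi,\sigma)=\sum_i\Big[\frac{\pi_iu_i^2}{A_i}+\frac{\sigma_iv_i^2}{B_i}-c_ih_i(u_i+v_i)\Big].
\]
If $\pi,\sigma>0$, the minimum over $v$ is attained at
\begin{equation}\label{uv}
u_i=h_i\frac{A_i(c_iB_i+\sigma_id_i)}{\pi_iB_i+\sigma_iA_i},\qquad
v_i=h_i\frac{B_i(c_iA_i-\pi_id_i)}{\pi_iB_i+\sigma_iA_i}.
\end{equation}
Indeed, $x_i=\pi_iu_i/A_i$ and $y_i=\sigma_iv_i/B_i$ then satisfy the stationarity condition $x_i+y_i=c_ih_i$. It follows that
\begin{equation}\label{val}
\min_vJ=-\sum_i(x_iv_i+y_iu_i),
\end{equation}
and by (\ref{uv}) this is the sum in (\ref{E}).

The function $J$ is convex in $v$ and affine in $(\pi,\sigma)$, which ranges over a compact convex set. By the minimax theorem \cite{Si}, $\inf_v\max_{\pi,\sigma}J=\max_{\pi,\sigma}\inf_vJ$. The left side is the right side of (\ref{dual}), where the infimum is attained by coercivity. The function $\inf_vJ$ is concave in $(\pi,\sigma)$ and finite at positive points. Its maximum therefore equals its supremum over positive points, which is $E$. \qed

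\pf{Lemma \ref{L3}}
The matrix $M=D-\Phi^T\Phi$ has zero diagonal, and $Mh=Dh$. Since $\delta_{s+1}<\delta$, Lemma \ref{L1} applies to both
\[
\Phi^T\Phi-(1-\delta)I=\diag(A_i)-M\quad\text{and}\quad(1+\delta)I-\Phi^T\Phi=\diag(B_i)+M .
\]
For positive $\pi,\sigma\in\mathcal P$ it gives $M\preceq\diag(A_i/\pi_i)$ and $-M\preceq\diag(B_i/\sigma_i)$. Take $u,v,x,y$ as in the preceding proof, so that $x+y=h$. Then
\[
\langle u-v,x-y\rangle=\langle M(x+y),x-y\rangle=x^TMx-y^TMy
\le\sum_i\Big(\frac{A_ix_i^2}{\pi_i}+\frac{B_iy_i^2}{\sigma_i}\Big)=\langle u,x\rangle+\langle v,y\rangle .
\]
So the quantity (\ref{val}) is nonpositive for all positive $\pi,\sigma\in\mathcal P$, that is, $E\le0$. \qed

\pf{Lemma \ref{L4}}
Put $\theta=\langle u,h\rangle/p-1$ and $z=\theta u+v$. The hypothesis on $p+p'$ gives
\[
\langle z,h\rangle=\theta^2p+\langle u+v,h\rangle-p\ge\theta^2p+p'>0 .
\]
By the Cauchy--Schwarz inequality,
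\begin{equation}\label{cs}
\frac{zz^T}{\langle z,h\rangle}\preceq\frac{uu^T}p+\frac{vv^T}{p'} .
\end{equation}
Define $M=uu^T/p-zz^T/\langle z,h\rangle$ and $G=D-M$. Then $Mh=(1+\theta)u-z=Dh$, so $Gh=0$. The matrix $D^{-1/2}MD^{-1/2}$ has at most one positive eigenvalue, and it has the eigenvalue $1$ at $D^{1/2}h$. Hence $G\succeq0$.

By (\ref{cs}), $-vv^T/p'\preceq M\preceq uu^T/p$. If $x$ is $r$-sparse, the Cauchy--Schwarz inequality gives $\langle u,x\rangle^2\le p\sum A_ix_i^2$ and $\langle v,x\rangle^2\le p'\sum B_ix_i^2$. Thus $x^TGx$ lies between $\sum(d_i-A_i)x_i^2=(1-\delta)\|x\|_2^2$ and $\sum(d_i+B_i)x_i^2=(1+\delta)\|x\|_2^2$. The bound on the entries of $M$ follows from the diagonal of (\ref{cs}). \qed

\pf{Theorem \ref{T1}}
(i) Let $s=\lceil tk\rceil$. Theorem \ref{T2}, whose proof is independent of this one, gives $\Delta\ge\beta>\eps$. Choose $\delta$ with $\max\{\eps,\delta_{s+1}\}<\delta<\Delta$. Suppose that (\ref{nsp}) fails for some $h$ and $K$. We show that $\delta$ is critical, which contradicts (\ref{Delta}).

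By Lemmas \ref{L3} and \ref{L2} and by (\ref{Sig}), there are $u,v$ with $u-v=Dh$ and numbers $\alpha,\alpha'\ge0$ such that
\begin{equation}\label{gain}
\sum_ig_i\ge s(\alpha+\alpha'),\qquad
g_i:=h_i(u_i+v_i)-\Big(\frac{u_i^2}{A_i}-\alpha\Big)_+-\Big(\frac{v_i^2}{B_i}-\alpha'\Big)_+ .
\end{equation}
Note that $g_i\le0$ when $h_i=0$. Let $\lambda$ be the maximum of $g_i/|h_i|^q$ on the support of $h$, attained at $i_2$. By (\ref{gain}), $\lambda\ge0$. Let $i_1$ maximize $g_i+\lambda|h_i|^q$ on the support of $h$; if $\lambda=0$ we may and do take $i_1=i_2$. Then
\[
2\lambda|h_{i_1}|^q\ge g_{i_1}+\lambda|h_{i_1}|^q\ge2\lambda|h_{i_2}|^q\ge0 .
\]
So $\ell:=|h_{i_1}/h_{i_2}|^q\ge1$, and $i_1$ is a maximizer over all indices. Since $\sum_{i\notin K}|h_i|^q\le\sum_{i\in K}|h_i|^q$, we obtain
\[
tk(\alpha+\alpha')\le\sum_{i\in K}g_i+\lambda\sum_{i\notin K}|h_i|^q
\le\sum_{i\in K}\big(g_i+\lambda|h_i|^q\big)\le k\,(g_{i_1}+\ell g_{i_2}).
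\]
Consider the configuration $(1,d_{i_1},h_{i_1})$, $(\ell,d_{i_2},h_{i_2})$ with budget $t$. By (\ref{dual}) and (\ref{Sig}), its value is at most $t(\alpha+\alpha')-g_{i_1}-\ell g_{i_2}\le0$. By (\ref{E}), this value equals $h_{i_1}^2\Gamma(\delta,\ell,d_{i_1},d_{i_2})$. As $|d_i-1|\le\eps$ for all $i$, the number $\delta$ is critical.

(ii) Choose a critical $\delta'$ and a number $\delta''$ with $\delta'<\delta''<\min\{\delta,1\}$. Take $\ell,d_1,d_2$ with $\Gamma(\delta',\ell,d_1,d_2)\le0$, and a minimizing pair $u,v\in\mathbb R^2$ in (\ref{dual}). From now on define $A$ and $B$ with $\delta''$ in place of $\delta'$. This strictly increases their entries, and $(u_1,v_1)\ne(0,0)$, so the expression in (\ref{dual}) becomes negative. Hence there are $p_0>S(u^2/A)$ and $p_0'>S(v^2/B)$ with
\[
p_0+p_0'<(u_1+v_1)+\ell^{1-1/q}(u_2+v_2).
\]
Form vectors $d,h,u,v\in\mathbb R^{k+L}$ by repeating the first coordinate $k$ times and the second coordinate $L=\lfloor\ell k-\sqrt k\rfloor$ times. Let $r=\lceil tk\rceil+1$. The sums of the $r$ largest entries of $u^2/A$ and of $v^2/B$ exceed $k$ times the corresponding two-term values of $S$ by at most $O(1)$. Also, $\langle u+v,h\rangle$ equals $k$ times the right side above, up to $O(\sqrt k)$. For large $k$, Lemma \ref{L4} therefore applies with $\delta''$, $p=kp_0$ and $p'=kp_0'$. It yields a matrix $G$ for which $G-D$ has entries $O(1/k)$.

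Put $N=\diag\big(\sqrt{d_i/G_{ii}}\big)$, whose diagonal entries are $1+O(1/k)$, and factor $NGN=\Phi^T\Phi$. The squared column norms of $\Phi$ are exactly the $d_i$, so $\delta_1\le\eps$. Distinct columns have inner products $O(1/k)$, and $\delta_r\le\delta''+O(1/k)<\delta$.

Write the null vector $N^{-1}h$ as $x-x'$, where $x$ is supported on the first $k$ coordinates and $x'$ on the others. Then $\Phi x=\Phi x'$, while
\[
\|x\|_q^q=k+O(1),\qquad\|x'\|_q^q=L/\ell+O(1)=k-\sqrt k/\ell+O(1).
\]
For large $k$, the $k$-sparse vector $x$ is thus not a solution of (\ref{lq}). \qed

\pf{Theorem \ref{T2}}
If $\pi=\sigma$, the $i$th term of (\ref{E}) equals
\begin{equation}\label{eq}
h_i^2\,\frac{e_i^2-c_i^2\delta^2}{2\delta\pi_i},\qquad
e_i=\pi_i-(d_i-1)(c_i-\pi_i)\ge\pi_i-\eps(c_i-\pi_i).
\end{equation}

Let $t\le\frac43$, and let $b$ be the right side of (\ref{low}). As a function of $\eps$, it is nonincreasing and equals $t/(4-t)$ at $\eps=t/(4-t)$. So $b\ge\beta>0$, with $b>\beta$ if $t<\frac43$. Take $\pi=\sigma=(3t/4,t/4)$. Then $e_1\ge2b$ and $c_2h_2\le1$, so
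\[
2\delta\,\Gamma\ge\frac{4(4b^2-\delta^2)}{3t}-\frac{4\delta^2}t=\frac{16(b^2-\delta^2)}{3t}.
\]
Every critical $\delta$ is therefore at least $b$, which is (\ref{low}).

Let $t>1$ and take $\pi=\sigma=(1,\min\{\ell,m\})$. If $\ell\le m$, both terms (\ref{eq}) are positive, so $\Gamma>0$. If $\ell>m$, then
\[
2\delta\,\Gamma\ge1-\delta^2+\frac{\ell^{-2/q}}m\Big[\big(m-\eps(\ell-m)\big)_+^2-\ell^2\delta^2\Big],
\]
so $\Gamma\le0$ implies $\delta^2\ge R_\ell(\eps)$. This proves (\ref{high}).

Next let $t\ge\frac43$. For all $\ell\ge\max\{1,m\}$ we have
\begin{equation}\label{cmp}
\ell^{-2/q}\Big[\beta^2\ell^2-\big(m-\beta(\ell-m)\big)^2\Big]\le(1-\beta^2)m .
\end{equation}
For $t>\frac43$ this is the inequality $2\beta\ell-(1+\beta)m\le(1-\beta)\ell^{2/q}$ from (\ref{beta}), multiplied by $(1+\beta)m\ell^{-2/q}$. For $t=\frac43$ it holds because $\beta^2=(1-\beta^2)m=\frac14$.

Put $\ell_0=(1+\beta)m/\beta>m$. We have $\ell_0\ge1$. This is clear if $t\ge2$, and otherwise $\beta\le t/(4-t)$ gives $\ell_0\ge4m/t\ge1$. For $\ell\le\ell_0$, (\ref{cmp}) says that $R_\ell(\beta)\ge\beta^2$. Since $\eps<\beta$, it follows that $R_\ell(\eps)>\beta^2$ when $m<\ell\le\ell_0$, and $R_m(\eps)=1>\beta^2$ as well. For $\ell>\ell_0$,
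\[
R_\ell(\eps)\ge\frac m{m+\ell^{2-2/q}}\ge\frac m{m+\ell_0^{2-2/q}}=R_{\ell_0}(\beta)\ge\beta^2 .
\]
Hence $\Delta\ge\beta$. If $q<1$, the second inequality is strict and $R_\ell(\eps)\to1$ as $\ell\to\infty$. By continuity the infimum in (\ref{high}) then exceeds $\beta^2$.

It remains to prove strictness for $t=\frac43$ and $q=1$, where $\beta=\frac12$. Take $\pi=\sigma=(i,t-i)$ with $i$ slightly below $1$. The computation that gave (\ref{low}) now gives $\Delta^2\ge(1-i/t)\big(i-\eps(1-i)\big)^2$. At $i=1$ the right side equals $\frac14$ and has derivative $(2\eps-1)/4<0$. So $\Delta>\frac12$. \qed

\pf{Corollary \ref{C1}}
Here $d_1=d_2=1$ and $A_i=B_i=\delta$. By (\ref{high}), $\Delta^2\ge(t-1)/t\ge\frac12$, so we may assume $\delta\ge\frac12$. By the preceding proof we may also assume $\ell\ge t-1$.

The sum in (\ref{E}) equals $\min_vJ$. Its partial derivatives in $\pi_i$ and $\sigma_i$ are therefore $u_i^2/\delta\ge0$ and $v_i^2/\delta\ge0$, with $u,v$ as in (\ref{uv}). So we may take $\pi=(i,t-i)$ and $\sigma=(j,t-j)$ with positive $i,j\in[(t-\ell)_+,1]$. Using $t-j\le\ell$, $\ell^{1-1/q}\le1$ and $t\ge2$, we get
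\[
u_1=\frac{\delta+j}{i+j}\ge\frac{\delta+j}{1+j},\qquad
0<u_2=\ell^{-1/q}\,\frac{\delta\ell+t-j}{2t-i-j}\le\frac{1+\delta}{3-j}.
\]
Since $(\delta+j)(3-j)-(1+\delta)(1+j)=(1-j)(2\delta-1+j)\ge0$, we have $u_1\ge u_2$. The sum is thus nondecreasing in $i$, and we may take $i=1$. With this choice, $\Gamma\le0$ is the stated condition; the endpoint $j=0$ is included by continuity. \qed

\pf{Theorem \ref{T3}}
Put $a=\ell^{-1/q}\in(0,1]$, $b=\ell a=a^{1-q}\le1$ and $\gamma=\delta/t$. Since $t\le1\le\ell$, we have $S(w)=t\max\{w_1,w_2\}$. By (\ref{dual}), $\Gamma\le0$ if and only if there are $u,v$ with $u_1-v_1=1$, $u_2-v_2=a$ and
\begin{equation}\label{flat}
U^2+V^2\le\gamma\big[(u_1+v_1)+b(u_2+v_2)\big],\qquad U=\|u\|_\infty,\quad V=\|v\|_\infty .
\end{equation}
The choice $u_1=u_2=(1+a)/2$, $v_2=-v_1=(1-a)/2$ turns (\ref{flat}) into $1+a^2\le2\gamma(a+b)$. Hence $\delta=C_qt$ is critical.

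Conversely, let $\gamma<C_q$. Taking $a=1$ in the definition of $C_q$ shows that $\gamma<\frac12$. Put $p=U+V\ge1$ and $z=U-V$. Then
\[
u_1+v_1\le2U-1=p+z-1,\qquad u_2+v_2\le\min\{2U-a,\,2V+a\}=p-|z-a| .
\]
So the left side of (\ref{flat}) minus the right side is at least
\[
\tfrac12(p^2+z^2)-\gamma(p+z-1)-\gamma b\,(p-|z-a|).
\]
This increases with $p\ge1$, so it is at least $f(z)=\frac12(1+z^2)-\gamma z-\gamma b\,(1-|z-a|)$.

For $z\ge a$ we have $f(z)\ge\frac12(1+z^2)-\gamma(z+z^{1-q})$. This is positive, by the definition of $C_q$ if $z\le1$, and because $\gamma<\frac12$ if $z>1$. On $z\le a$ the minimum of $f$ is attained either at $a$ or at $z_0=\gamma(1+b)<a$. In the latter case
\[
f(z_0)=\tfrac12(1-z_0^2)-\gamma b(1-a)>\big(\tfrac12-\gamma b\big)(1-a)\ge0 .
\]
Thus (\ref{flat}) never holds, and $\Delta(t,q,0)=C_qt$.

Finally, $1/C_q$ is the maximum of $2(a+a^{1-q})/(1+a^2)$ on $(0,1]$. This function has derivative $-q<0$ at $a=1$, so the maximum is attained at some $a<1$. For such $a$ the function increases strictly with $q$, so $C_q$ decreases strictly. For $q=1$ the maximizer is $a=\sqrt2-1$, which gives $C_1=\sqrt2-1$. As $q\to0^+$ the function tends uniformly to $4a/(1+a^2)$, whose maximum is $2$. \qed

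\end{document}
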